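# Many trajectories can simulate independent examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Frostig and Soltanolkotabi showed that linear regression in dimension $n$ from $m\gtrsim n$ trajectories of length $T$ has the same worst-case prediction rate as regression from $mT$ independent examples. We extend this agreement from one error rate to the whole statistical experiment. Under a weak form of their trajectory small-ball condition, and at the same threshold $m\gtrsim n$, trajectories with Gaussian noise can be converted into independent examples, up to a vanishing error in total variation. The noise may feed back into later covariates in any way, and no mixing or stability is assumed. Under a fourth-moment condition, the conversion loses an arbitrarily small fraction of the information. As consequences, we obtain finite-sample confidence intervals, and the minimax risk with its sharp constant for every Gaussian covariate process and evaluation horizon as $m/n\to\infty$. Ordinary least squares can need order $n^2$ trajectories to estimate one coefficient at the independent rate. Our estimator reads the trajectories in a randomly staggered order. Its analysis rests on a new smallest-eigenvalue bound that tolerates polynomially small small-ball probabilities.

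## 1 Introduction

A dataset of $m$ independent trajectories, each holding $T$ dependent examples, has two candidate sample sizes: $m$ and $mT$. Tu, Frostig and Soltanolkotabi [TFS22] showed that the larger one governs prediction in linear regression. If the $n$-dimensional covariates satisfy a *trajectory small-ball* condition and $m\gtrsim n$, then ordinary least squares (OLS) has prediction risk of order $n/(mT)$. They read this as saying that many trajectories behave like independent examples.

That result concerns one loss, up to a constant. Independent examples provide much more. With Gaussian noise they give an exactly Gaussian estimation error, and hence optimal accuracy in each direction, exact tests, and the guarantees of every procedure designed for that model. We ask whether trajectories can be *turned into* independent examples, so that all of these properties transfer together.

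The obstacle is feedback. When the noise is independent of all covariates, one can condition on the design. In system identification, control and reinforcement learning, the noise drives later covariates, and conditioning on them biases it. The resulting bias can concentrate in one of the $n$ directions, where the average prediction rate does not detect it. In a simple small-ball example with $m\asymp n$, the squared error of one OLS coefficient is of order $n$ times what independent data would give (Proposition 6.1).

This defect belongs to OLS and not to the data. Write $W_\star$ for the true coefficients and $\Gamma_T$ for the time-averaged second moment of the covariates.

**Theorem 1.1** (informal; a Gaussian estimator). *Suppose that the trajectories are small-ball, the noise is conditionally standard Gaussian, and $m\gtrsim n$. Without knowing the covariate process, one can compute $\hat W$ and $V\asymp mT\,\Gamma_T$ such that $(\hat W-W_\star)V^{1/2}$ is a standard Gaussian matrix, up to a total variation error that is stretched-exponentially small in $m$. If the marginals have bounded kurtosis and $m/n\to\infty$, one can take $V=(1-o(1))\,mT\,\Gamma_T$.*

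Such an estimator can generate labels for any other design that carries less information. For Gaussian marginals, the conversion works in both directions.

**Theorem 1.2** (informal; equivalence). *Suppose that the noise and the covariate marginals are Gaussian, and $m\ge C(\varepsilon)n$. Then $m$ trajectories can simulate $(1-\varepsilon)mT$ independent examples from their marginals, and $(1+\varepsilon)mT$ independent examples can simulate $m$ trajectories.*

The construction also handles non-Gaussian martingale noise. It identifies the minimax risk of [TFS22] instance by instance.

**Theorem 1.3** (informal; sharp minimax risk). *As $m/n\to\infty$, the minimax prediction risk over an evaluation horizon $T'$, with $p$ outputs and $\sigma_\xi$-sub-Gaussian martingale noise, is*
$$(1+o(1))\,\frac{\sigma_\xi^2\,p\,\operatorname{tr}(\Gamma_{T'}\Gamma_T^{-1})}{mT},$$
*uniformly over all Gaussian covariate processes and all $T$ and $T'$.*

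These statements cover all controllable linear dynamical systems, including explosive and non-diagonalizable ones. The threshold on $m$ has no logarithmic factor and does not depend on $T$.

## 2 Related work

Besides [TFS22], the closest work is by Zhou and Tu [ZT26]. For OLS in linear system identification, they match the error predicted by the central limit theorem, up to constants in Frobenius norm and polylogarithmic factors in operator norm. Shekhtman et al. [SZZ+25] obtain nearly instance-optimal parameter recovery from many trajectories in general likelihood models. For single trajectories, see [SMT+18, ZTPM23]. These works bound norms of the error, whereas we control its finite-sample distribution.

**Adaptively collected data.** Lai and Siegmund [LS83] restore normality in a scalar autoregression by sampling until the information reaches a preset level. We likewise fix the quadratic variation in advance. The form of our estimator, OLS plus a correction with predictable weights, is the *W-decorrelation* of Deshpande et al. [DMST18], developed further in [KDL+21]. Those methods read one stream in its given order, and their tuning costs a logarithmic factor in variance. For unrestricted adaptive designs, some loss relative to fixed design is unavoidable [KDL+21, Lat23].

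Another approach runs one regression per time step and averages the results [FM73, ZJM20]. It needs each time step to be well conditioned, which the trajectory small-ball condition does not provide. The new ingredient in our estimator is the order in which it reads the examples.

**Bias from feedback.** This bias is well known in econometrics [Nic81]. Mikusheva and Sølvsten [MS23] correct it with many regressors under linear feedback of finite order. Mikusheva, Sølvsten and Jing [MSJ25] treat clustered data with many strictly exogenous controls. Here every coordinate may be subject to unknown nonlinear feedback.

**Smallest eigenvalues.** Our eigenvalue bound uses the barrier method of [BSS12], in the randomized form of [SV13]. Small-ball bounds [KM15, Mou22] need more samples as the small-ball probability shrinks, and matrix Chernoff bounds [Tro12] lose a factor $\log n$. Our application can afford neither loss.

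## 3 Problem formulation

**Notation.** We write $\preceq$ for the Loewner order, $\langle M,Z\rangle=\operatorname{tr}(M^\top Z)$, and $\|M\|_\Gamma^2=\operatorname{tr}(M\Gamma M^\top)$. Throughout,
$$\delta_m:=\exp(-m^{1/7}).$$

**Regression model.** A trajectory consists of covariates $x_t\in\mathbb R^n$ and labels
$$y_t=W_\star x_t+\xi_t\in\mathbb R^p,\qquad t=1,\dots,T.$$
It carries a filtration $(\mathcal F_t)_{t\ge0}$ for which $x_t$ is $\mathcal F_{t-1}$-measurable and $\xi_t$ is $\mathcal F_t$-measurable. For a fixed, possibly singular, matrix $\Sigma_\xi$, we assume
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\preceq\Sigma_\xi .$$
The noise is *Gaussian* if its conditional law is $N(0,\Sigma_\xi)$. It is *$\sigma_\xi$-sub-Gaussian* if $\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma_\xi^2\|v\|^2/2}$ for all $v$, in which case we may take $\Sigma_\xi=\sigma_\xi^2I$. In all cases $x_{t+1}$ may depend arbitrarily on $\xi_1,\dots,\xi_t$.

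We observe $m$ independent copies of the trajectory, and $X$ denotes the $mT\times n$ matrix of all covariates. Put
$$G:=\frac1T\sum_{t=1}^Tx_tx_t^\top,\qquad \Gamma_T:=\mathbb E\,G.$$
We assume that $\Gamma_T$ is finite and positive definite.

**Minimax risk.** The prediction risk of $\hat W$ on a fresh trajectory of length $T'$ is $\|\hat W-W_\star\|^2_{\Gamma_{T'}}$. For a covariate law $\mathsf P_x$, let $\mathsf R(m,T,T';\mathsf P_x)$ be the minimax expected prediction risk, with the supremum taken over $W_\star$ and all $\sigma_\xi$-sub-Gaussian noise processes. When $X$ has full column rank almost surely, [TFS22, Lemma 6.1] and Jensen's inequality give
$$\mathsf R(m,T,T';\mathsf P_x)\ \ge\ \sigma_\xi^2p\,\mathbb E\operatorname{tr}\big(\Gamma_{T'}(X^\top X)^{-1}\big)\ \ge\ \frac{\sigma_\xi^2p\operatorname{tr}(\Gamma_{T'}\Gamma_T^{-1})}{mT}.\tag{3.1}$$

**Simulation.** A *design* is a randomized rule that picks covariates $z_1,\dots,z_N$ in turn, each as a function of the earlier covariates and labels. A *run* of the design answers $z_k$ with $W_\star z_k$ plus fresh $N(0,\Sigma_\xi)$ noise. Independent examples are the case in which the rule ignores the past.

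A dataset *simulates* a design with error $\delta$ if some randomized map sends the dataset to an output whose law is within $\delta$ of a run in total variation. The map may use $\Sigma_\xi$ and call the rule, but it has no other access to $W_\star$. Any procedure for the design can then be applied to the dataset, and the probability of each of its outcomes changes by at most $\delta$.

## 4 Truncated small-ball definition and examples

**Definition 4.1.** Let $\mu\in(0,1]$ and $L\ge1$. The covariates satisfy the *$(\mu,L)$-truncated small-ball* condition if
$$\mathbb E\min\{v^\top Gv,\ L\,v^\top\Gamma_Tv\}\ \ge\ \mu\,v^\top\Gamma_Tv\qquad\text{for all }v\in\mathbb R^n.$$

The condition constrains only the total excitation of a trajectory. Individual time steps may be degenerate.

**Example 4.2** (Trajectory small-ball). The many-trajectory theorem of [TFS22] assumes that
$$\mathbb P\{v^\top Gv\le r\,v^\top\Gamma_Tv\}\le(c_{\mathsf{sb}}r)^\alpha\qquad\text{for all }v\ne0,\ r>0,\tag{4.1}$$
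with $c_{\mathsf{sb}}\ge1$ and $\alpha\in(0,1]$. Using (4.1) at the single scale $r=2^{-1/\alpha}/c_{\mathsf{sb}}$ gives Definition 4.1 with $(\mu,L)=(r/2,1)$.

**Example 4.3** (Bounded kurtosis). Suppose that $\mathbb E\langle v,x_t\rangle^4\le h\,(\mathbb E\langle v,x_t\rangle^2)^2$ for all $t$ and $v$, with any dependence across time. Minkowski's inequality gives $\mathbb E(v^\top Gv)^2\le h(v^\top\Gamma_Tv)^2$. Since $z-\min\{z,L\}\le z^2/(4L)$, the condition holds with $\mu=1-h/(4L)$ for every $L\ge h$. So $\mu$ can be made arbitrarily close to one. Gaussian processes have $h=3$. By hypercontractivity, Volterra series of degree $D$ with Gaussian inputs have $h=9^D$.

## 5 Upper bounds

The results of this section all follow from one theorem.

**Theorem 5.1** (Decorrelation). *For every $\mu\in(0,1]$, $L\ge1$ and $\varepsilon\in(0,1)$, there are a constant $C$ and a randomized procedure, both depending only on $(\mu,L,\varepsilon)$, with the following property. If Definition 4.1 holds and $m\ge Cn$, the procedure maps the trajectories to $\hat W\in\mathbb R^{p\times n}$ and $V\succ0$ such that*
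$$(\hat W-W_\star)V^{1/2}=Z+\Delta,$$
*where:*

*(a) For every $M\in\mathbb R^{p\times n}$, conditionally on $V$, the variable $\langle M,Z\rangle$ has mean zero and variance at most $\operatorname{tr}(M^\top\Sigma_\xi M)$. Under sub-Gaussian noise, $\mathbb E[e^{\langle M,Z\rangle}\mid V]\le e^{\sigma_\xi^2\|M\|_F^2/2}$. Under Gaussian noise, the columns of $Z$ are iid $N(0,\Sigma_\xi)$ and independent of $V$.*

*(b) There is an event $\mathcal G$, of probability at least $1-\delta_m$, on which*
$$(1-\varepsilon)\mu^2\,mT\,\Gamma_T\ \preceq\ V\ \preceq\ mT\,\Gamma_T.$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal G}\Delta\Delta^\top]\preceq\delta_m^2\Sigma_\xi$.*

*(c) Under Gaussian noise, the laws of $(V,Z+\Delta)$ and $(V,Z)$ are within $2\sqrt p\,\delta_m$ in total variation.*

The procedure knows neither $\Gamma_T$ nor $\Sigma_\xi$. By (c), the usual normal confidence interval for $w^\top W_\star v$, with variance $(w^\top\Sigma_\xi w)(v^\top V^{-1}v)$, has coverage within $2\sqrt p\,\delta_m$ of its nominal level.

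### 5.1 Simulating other designs

**Theorem 5.2** (Simulation). *In the setting of Theorem 5.1 with Gaussian noise, the $m$ trajectories simulate any design with error at most*
$$3\sqrt p\,\delta_m+\mathbb P\Big\{\sum_kz_kz_k^\top\not\prec(1-\varepsilon)\mu^2\,mT\,\Gamma_T\Big\},$$
*where the probability refers to a run of the design.*

The simulated design may itself be adaptive. For example, data collected under one controller can generate data under another.

**Corollary 5.3** (Equivalence). *Suppose that the noise is Gaussian, each $x_t$ is marginally a centered Gaussian, and $m\ge C(\varepsilon)n$. With error at most $4\sqrt p\,\delta_m$ in each case:*

*(i) the $m$ trajectories simulate $\lfloor(1-\varepsilon)m\rfloor$ independent examples from each of the $T$ marginals;*

*(ii) $\lceil(1+\varepsilon)m\rceil$ independent examples from each marginal simulate the $m$ trajectories.*

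In (i), the rule draws unlabeled covariates from the marginals. In (ii), it draws each covariate from its conditional law given the past of its trajectory.

### 5.2 Minimax risk

**Theorem 5.4** (Risk in every quadratic loss). *Suppose that (4.1) and Definition 4.1 hold, $n\ge2$, and $m\ge Cn$, where $C$ depends only on $(c_{\mathsf{sb}},\alpha,\mu,L,\varepsilon)$. There is an estimator $\bar W$, depending only on $(\mu,L,\varepsilon,\sigma_\xi)$, such that for every $W_\star$, every $\sigma_\xi$-sub-Gaussian noise process and every $\Gamma'\succeq0$,*
$$\mathbb E\|\bar W-W_\star\|_{\Gamma'}^2\ \le\ \frac{1+\varepsilon}{\mu^2}\cdot\frac{\sigma_\xi^2\,p\operatorname{tr}(\Gamma'\Gamma_T^{-1})}{mT}.$$

The bound of [TFS22, Theorem 5.2] has $n\lambda_{\max}(\Gamma'\Gamma_T^{-1})$ in place of the trace, which can be $n$ times larger. By (3.1), the trace is the right quantity for every instance. Gaussian processes satisfy (4.1) with universal constants [TFS22, Section 4.1], so Example 4.3, Theorem 5.4 and (3.1) together prove Theorem 1.3.

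### 5.3 Linear dynamical systems

Let $x_0=0$ and $x_t=Ax_{t-1}+Bw_t$, with iid standard Gaussian $w_t$. System identification is the case $y_t=x_{t+1}$, $W_\star=A$ and $\Sigma_\xi=BB^\top$.

**Corollary 5.5.** *Let $(A,B)$ be any unknown pair with $\Gamma_T\succ0$, and let $m\ge C(\varepsilon)n$. There is an estimator $\hat A$ such that, for every $r>0$, with probability at least $1-e^{-r}-3\sqrt n\,\delta_m$,*
$$\|\hat A-A\|_{\rm op}\le\frac{1+\varepsilon}{\sqrt{mT}}\left(\|B\|_{\rm op}\sqrt{\operatorname{tr}\Gamma_T^{-1}}+\frac{\|B\|_F+\|B\|_{\rm op}\sqrt{2r}}{\sqrt{\lambda_{\min}(\Gamma_T)}}\right).$$

*Proof.* Let $Z_0$ be a standard Gaussian matrix. By the Gaussian Chevet inequality and Gaussian concentration [Ver18],
$$\|PZ_0Q\|_{\rm op}\le\|P\|_{\rm op}\|Q\|_F+(\|P\|_F+\|P\|_{\rm op}\sqrt{2r})\|Q\|_{\rm op}$$
with probability at least $1-e^{-r}$. Take $P=(BB^\top)^{1/2}$ and $Q=V^{-1/2}$, and apply Theorem 5.1 with Example 4.3. ∎

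This is the operator norm scaling sought in [ZT26], here in high probability, for a different estimator, and with no logarithmic factor.

## 6 Lower bounds

The threshold on $m$ has the right order. Let $x_1\sim N(0,I)$ and $x_t=x_1$ for all $t$, as in [TFS22]. If $m<n$, some direction of $W_\star$ is unobserved. If $m\ge n+2$, the first inequality in (3.1) gives $\mathsf R(m,T,T;\mathsf P_x)\ge\sigma_\xi^2pn/(T(m-n-1))$. So the sharp constant in Theorem 1.3 requires $m/n\to\infty$.

OLS cannot take the place of our estimator.

**Proposition 6.1** (OLS needs order $n^2$ trajectories). *For every $n$ there is an instance with $T=2$, $p=1$, standard Gaussian noise and $\Gamma_T=\frac34I$, which satisfies (4.1) with $(c_{\mathsf{sb}},\alpha)=(1,\frac12)$ and Example 4.3 with $h=6$, such that for all $m\ge n+2$,*
$$\mathbb E\,(\hat W_{\rm OLS}-W_\star)e_1\ \ge\ c\,n/m .$$
*Here $c>0$ is universal.*

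The squared error of this coefficient is at least $c^2n^2/m^2$. Theorem 5.4 achieves $(1+\varepsilon)\cdot2/(3m)$ on the same instance once $m\ge C(\varepsilon)n$.

## 7 Key proof ideas

### 7.1 Predictable weights

We read the examples one at a time and give each a weight $a\in\mathbb R^n$. The weight is chosen after seeing the example's covariate, but before seeing its label or the next covariate of its trajectory. Then
$$\sum ya^\top=W_\star(I-R)^\top+\sum\xi a^\top,\qquad R:=I-\sum ax^\top .$$
The last sum is a martingale. Under Gaussian noise it is exactly Gaussian if $\sum aa^\top$ ends at a preset value. The task is to drive the residual $R$ nearly to zero while keeping that value close to $(mT\Gamma_T)^{-1}$.

Independence lets us interleave the trajectories in any way that respects time within each one. The two obvious orders fall short:

- *One trajectory after another.* A trajectory of copied covariates supplies one direction and removes about a $1/n$ fraction of the residual. This leads to $n\log n$ trajectories.
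- *Lockstep, with one regression per time step.* If each trajectory visits the coordinate vectors in random order, then $G=\Gamma_T$ always. Yet one time step of $O(n)$ trajectories misses a constant fraction of the coordinates.

We instead cut each trajectory into $K\approx m^{1/3}$ consecutive slices of equal energy, and start the trajectories at random offsets. A *round* reads one slice from each active trajectory. Every well-conditioned round contracts $R$. The number of contractions is then a power of $m$, even when $m/n$ is constant.

### 7.2 Thin slices are well conditioned

A random slice may excite a given direction with probability only about $1/K$. The usual small-ball argument would then require $m\gtrsim Kn$. The next lemma removes the factor $K$.

**Lemma 7.1.** *Let $H_1,\dots,H_N$ be iid positive semidefinite $n\times n$ matrices, let $s,L>0$, and let $\eta\in(0,1/11)$. Suppose that $\operatorname{tr}H_1\le\eta^2s/2$ almost surely, and that $\mathbb E\min\{v^\top H_1v,L\}\ge s/N$ for all unit $v$. Then*
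$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iH_i\Big)\le(1-11\eta)s\Big\}\le(N+1)\,2^{-\eta^2s/(L\sqrt n)} .$$

For instance, if $\operatorname{tr}H_1\lesssim n$ and $s=N$, then $N=O(n)$ summands suffice for any $L\ll\sqrt n/\log n$.

A barrier argument works as long as each new summand is small relative to the current resolvent. The small-ball hypothesis does not guarantee this for the rare summands that matter. We therefore keep one additional potential for each summand that has *not yet arrived*, and show that none of these potentials ever doubles.

## 8 Concluding remarks

With order $n$ trajectories, feedback costs almost nothing in well-specified linear regression with bounded kurtosis, and at most a constant factor under the small-ball condition alone.

Several limitations remain. Our constant $C$ is polynomial in $L/(\mu\varepsilon)$ but large, and we have not optimized $\delta_m$. The procedure runs in polynomial time except for the pilot step of Lemma A.5, for which we give an efficient version only under Gaussian marginals. We also leave open whether non-linear models admit a similar conversion at the threshold $m\gtrsim n$.

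## A Analysis for upper bounds

### A.1 Preliminaries

**Fact A.1** (Matrix Chernoff [Tro12]). *If $H_i\succeq0$ are independent $n\times n$ matrices with $\|H_i\|_{\rm op}\le b$ and $\sum_i\mathbb EH_i\preceq\bar sI$, then $\mathbb P\{\lambda_{\max}(\sum_iH_i)\ge r\}\le n2^{-r/b}$ for $r\ge2e\bar s$.*

**Fact A.2.** *There is a universal $c$ such that, given $N\ge cn/\zeta^2$ iid copies of $G$, with probability at least $1-e^{-\zeta^2N/2}$ the empirical frequency of every event $\{v^\top Gv>r\}$ is within $\zeta$ of its probability.*

Each event is defined by one quadratic inequality in the $n+1$ parameters $(v,r)$, so the class has VC dimension $O(n)$ [GJ95]. The fact follows from the VC law of large numbers [Ver18, Chapter 8] and McDiarmid's inequality.

**Fact A.3.** *There are universal $c,c'>0$ such that the following holds for $\zeta\in(0,1)$. If each $x_t$ is a centered Gaussian and $N\ge cn/\zeta^2$, the average of $N$ iid copies of $G$ lies between $(1-\zeta)\Gamma_T$ and $(1+\zeta)\Gamma_T$ with probability at least $1-2e^{-c'\zeta^2N}$.*

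Indeed, $v^\top Gv/v^\top\Gamma_Tv$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality, its moment generating function is at most that of $\chi_1^2$. Bernstein's inequality and a $1/4$-net give the claim.

**Fact A.4** ([TFS22, proof of Lemma 5.1, with $k=T$]). *Assume (4.1), $n\ge2$, sub-Gaussian noise and $m\ge Cn$. Put $\Gamma_*=mT\Gamma_T$ and $\lambda_*=\lambda_{\min}(\Gamma_*^{-1/2}X^\top X\Gamma_*^{-1/2})$. For $r\ge1$,*
$$\mathbb P\{1/\lambda_*>Cr\}\le2r^{-4},\qquad\mathbb P\{\|\hat W_{\rm OLS}-W_\star\|_{\Gamma_*}^2>C\sigma_\xi^2pn\,r\}\le3r^{-2},$$
*where $C$ depends only on $(c_{\mathsf{sb}},\alpha)$.*

### A.2 Proof of Lemma 7.1

Put $\kappa=s/N$, $d=(1-10\eta)\kappa$, $\bar\gamma=2\sqrt n/(\eta s)$, and
$$\Omega_k=(\eta s-kd)I+\sum_{i\le k}H_i .$$
It suffices to show that $\Omega_N\succ0$. Let $M_k=\Omega_k^{-1}$ if $\Omega_k\succ0$, and $M_k=I$ otherwise. Define the potentials
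$$\Phi_0(M)=\|M\|_F,\qquad\Phi_i(M)=\operatorname{tr}(H_iM)\quad(1\le i\le N).$$
We will maintain the invariant
$$\Omega_k\succ0,\qquad\Phi_i(M_k)\le2\Phi_i(M_0)\quad\text{for }i=0\text{ and all }i>k.\tag{A.1}$$
Note that $2\Phi_0(M_0)=\bar\gamma$, and that $2\Phi_i(M_0)\le\eta$ for $i\ge1$. If $H_i=0$, then $\Phi_i$ vanishes and we ignore the index $i$.

**Supermartingales.** For $0\le k<N$, and for $i=0$ or $i>k+1$, set
$$\Pi_{0,k}=\frac{M_k^3}{\operatorname{tr}M_k^2},\qquad\Pi_{i,k}=\frac{M_kH_iM_k}{\operatorname{tr}(H_iM_k)}\quad(i\ge1),$$
$$\gamma_{i,k}=\min\{\operatorname{tr}\Pi_{i,k},\bar\gamma\},\qquad Y_{i,k}=\min\Big\{\frac{\operatorname{tr}(\Pi_{i,k}H_{k+1})}{\operatorname{tr}\Pi_{i,k}},L\Big\}.$$
Condition on $H_1,\dots,H_k$, and also on $H_i$ if $i\ge1$. Then $\Pi_{i,k}/\operatorname{tr}\Pi_{i,k}$ is a fixed convex combination of matrices $vv^\top$ with $\|v\|=1$, and $H_{k+1}$ keeps its law. By concavity of $\min\{\cdot,L\}$, the conditional mean of $Y_{i,k}$ is at least $\kappa$.

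Let $\theta=2\eta/(\bar\gamma L)=\eta^2s/(L\sqrt n)$, so that $0\le\theta\gamma_{i,k}Y_{i,k}\le2\eta$. Since $e^{-x}\le1-(1-\eta)x$ on $[0,2\eta]$, the conditional mean of $e^{-\theta\gamma_{i,k}Y_{i,k}}$ is at most $e^{-(1-\eta)\theta\gamma_{i,k}\kappa}$. Apply Ville's inequality for each $i$. Outside an event of probability $(N+1)2^{-\theta}$,
$$\sum_{l=0}^k\gamma_{i,l}\big((1-\eta)\kappa-Y_{i,l}\big)\le\log2\qquad\text{for all pairs }(i,k)\text{ as above}.\tag{A.2}$$
The rest of the proof is deterministic, given (A.2).

**One step.** Assume (A.1) up to step $k$. Write $M=M_k$, $H=H_{k+1}$, $P=M^{1/2}HM^{1/2}$ and $Q=dM$. Then $\|P\|_{\rm op}\le\Phi_{k+1}(M)\le\eta$. Also $n\kappa\le\mathbb E\operatorname{tr}H\le\eta^2s/2$, so $\|Q\|_{\rm op}\le\kappa\bar\gamma\le\eta$. Hence
$$\Omega_{k+1}=M^{-1/2}(I+P-Q)M^{-1/2}\succ0 .$$
We have $(1+x)^{-1}\le1-x+\frac32x^2$ for $|x|\le\eta$, and $(P-Q)^2\preceq2P^2+2Q^2\preceq2\eta(P+Q)$. With $P'=(1-3\eta)P$ and $Q'=(1+3\eta)Q$, this gives
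$$M_{k+1}\preceq M^{1/2}(I-P'+Q')M^{1/2}=M-(1-3\eta)MHM+(1+3\eta)dM^2.\tag{A.3}$$

Now take squared Frobenius norms, which are monotone on the positive semidefinite cone. In the expansion, the cross term $-2\operatorname{tr}(MP'MQ')$ is nonpositive. Also $\operatorname{tr}(MP'MP')\le\eta\operatorname{tr}(M^2P')$ and $\operatorname{tr}(MQ'MQ')\le2\eta\operatorname{tr}(M^2Q')$. Therefore
$$\operatorname{tr}M_{k+1}^2\le\operatorname{tr}M^2+2(1+5\eta)d\operatorname{tr}M^3-2(1-4\eta)\operatorname{tr}(M^3H).\tag{A.4}$$
Using (A.4) for $i=0$, (A.3) for $i>k+1$, and $1+x\le e^x$, we obtain
$$\Phi_i(M_{k+1})\le\Phi_i(M_k)\exp\big\{(1+5\eta)d\operatorname{tr}\Pi_{i,k}-(1-4\eta)\operatorname{tr}(\Pi_{i,k}H)\big\}.$$

Here $\operatorname{tr}\Pi_{i,k}\le\|M\|_{\rm op}\le\bar\gamma$, so $\gamma_{i,k}=\operatorname{tr}\Pi_{i,k}$. Since $(1+5\eta)d\le(1-4\eta)(1-\eta)\kappa$, the exponent is at most
$$(1-4\eta)\gamma_{i,k}\big((1-\eta)\kappa-Y_{i,k}\big).$$
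Multiplying these bounds over steps $0,\dots,k$ and applying (A.2) proves (A.1) at step $k+1$. ∎

### A.3 A pilot estimate of the covariance

**Lemma A.5.** *Assume Definition 4.1 and let $\eta\in(0,1/2)$. Put $\nu=(1-2\eta)\mu$, $\bar L=L/\nu^2$ and $\zeta=\eta\mu/L$. From $N\ge cn/\zeta^2$ trajectories one can compute $\Psi\succ0$ such that, with probability at least $1-e^{-\zeta^2N/2}$,*
$$\nu^2\Gamma_T\preceq\Psi\preceq\Gamma_T,\qquad\mathbb E_G\min\{v^\top Gv,\ \bar L\,v^\top\Psi v\}\ge v^\top\Psi v\quad\text{for all }v.\tag{A.5}$$

*Proof.* Let $F_v(r)=\mathbb E\min\{v^\top Gv,r\}$, and let $\hat F_v$ be its empirical version. On the event of Fact A.2, integrating tail probabilities gives $|\hat F_v(r)-F_v(r)|\le\zeta r$ for all $v$ and $r\ge0$.

Call $Q\succ0$ *plausible* if, for all $v$ and $r\ge0$, with $q=v^\top Qv$,
$$\hat F_v(Lq)\ge(1-\eta)\mu q,\qquad\hat F_v(r)\le q+\zeta r .$$
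Return $\Psi=\nu Q$ for a plausible $Q$, or $\Psi=I$ if there is none. The conditions are semialgebraic, so the choice can be made measurably.

On the event above, $\Gamma_T$ is plausible. Let $Q$ be any plausible matrix and put $g=v^\top\Gamma_Tv$. The first condition gives $g\ge F_v(Lq)\ge\nu q$. The second gives $(1-\eta)\mu g\le\hat F_v(Lg)\le q+\eta\mu g$, so $q\ge\nu g$. These inequalities imply (A.5). ∎

For centered Gaussian marginals, Fact A.3 shows that $\mu/(1+\eta)$ times the sample covariance also satisfies (A.5), except with exponentially small probability.

### A.4 Proof of Theorem 5.1

Put $\eta=\varepsilon/25$. Below, $c>0$ depends only on $(\mu,L,\varepsilon)$. Taking $C$ large makes both $m/n$ and $m$ large.

**Step 1: splitting and whitening.** Set aside $\lceil\eta m\rceil$ *pilot* trajectories and $2n$ *reserve* trajectories. The other $m_1\ge(1-2\eta)m$ are the *main* trajectories. Compute $\Psi$ from the pilot by Lemma A.5, and condition on the pilot.

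Put $u_t=(T\Psi)^{-1/2}x_t$ and $\Theta=W_\star(T\Psi)^{1/2}$, so that $y_t=\Theta u_t+\xi_t$. If (A.5) holds, then $U=\sum_tu_tu_t^\top$ satisfies
$$\mathbb EU\preceq\bar LI,\qquad\mathbb E\min\{v^\top Uv,\bar L\}\ge1\quad\text{for all unit }v.\tag{A.6}$$

**Step 2: rounds.** Define
$$K=\lceil m^{1/3}\rceil,\qquad J=\lceil K/\eta\rceil,\qquad D=J+K-1,\qquad b=\frac{\bar L^2n}{\eta K},$$
$$s=\frac{(1-\eta)m_1}D,\qquad\lambda=(1-11\eta)s,\qquad\Lambda=m^{1/6}s .$$
Give each main trajectory an independent offset $o$, uniform on the $D$ integers $1-K,\dots,J-1$. Define its clock and deadlines by
$$c_t=\frac1b\sum_{l\le t}\|u_l\|^2,\qquad f_t=o+\min\{c_t,K\}.$$
Example $t$ occupies the interval $(f_{t-1},f_t]$. Its share in round $j\in\{1,\dots,J\}$ is
$$w_{t,j}=\frac{\text{length of }(f_{t-1},f_t]\cap(j-1,j]}{c_t-c_{t-1}},$$
with $w_{t,j}=0$ if $u_t=0$. Thus $\sum_jw_{t,j}\le1$. The trajectory contributes $H=\sum_tw_{t,j}u_tu_t^\top$ to round $j$. Let $S_j$ be the sum of these $m_1$ iid contributions.

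Let $\mathcal G$ be the event that (A.5) holds and $\lambda I\preceq S_j\preceq\Lambda I$ for every $j$. We claim that $\mathbb P(\mathcal G)\ge1-\delta_m$.

Assume (A.5) and fix $j$. Let $U_k$ be the part of $U$ that lies in the clock interval $(k-1,k]$. Independently of the trajectory, the offset selects each of $U_1,\dots,U_K$ as $H$ with probability $1/D$, and otherwise gives $H=0$. Hence $\operatorname{tr}H\le b$ and $\mathbb EH\preceq(\bar L/D)I$.

We have $\sum_{k\le K}U_k=U$ unless $\operatorname{tr}U>Kb$, which by Markov's inequality has probability at most $\eta/\bar L$. Subadditivity of $\min\{\cdot,\bar L\}$ and (A.6) then give, for unit $v$,
$$\mathbb E\min\{v^\top Hv,\bar L\}=\frac1D\sum_{k=1}^K\mathbb E\min\{v^\top U_kv,\bar L\}\ge\frac{1-\eta}D=\frac s{m_1}.$$

Since $D\le2K/\eta$, we have $s\ge\eta m/(4K)$. So $b\le\eta^2s/2$ once $m\ge8\bar L^2n/\eta^4$, and $s/\sqrt n\ge cm^{1/6}$. By Lemma 7.1, the lower bound on $S_j$ fails with probability at most $(m+1)2^{-cm^{1/6}}$. By Fact A.1 with $\bar s=2\bar Ls$, the upper bound fails with probability at most $n2^{-m^{1/6}}$. A union bound over the rounds and the pilot proves the claim.

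**Step 3: weights.** Put $q_j=\Lambda+\lambda\max\{J-K-j,0\}$ and $\tau=(1-17\eta)m$. Since $(J-K)/D\ge1-2\eta$,
$$q_0\ge\lambda(J-K)\ge(1-16\eta)m\ge\frac\tau{1-\eta}.\tag{A.7}$$
Define the residuals, and the weights of each main trajectory, by
$$R_0=I,\qquad R_j=R_{j-1}\Big(I-\frac{S_j}{q_{j-1}}\Big),\qquad a_t=\sum_{j=1}^J\frac{w_{t,j}}{q_{j-1}}R_{j-1}u_t .$$
Summing over all main examples gives
$$\sum au^\top=\sum_j\frac{R_{j-1}S_j}{q_{j-1}}=I-R_J,\qquad\sum aa^\top\preceq\sum_j\frac{R_{j-1}S_jR_{j-1}^\top}{q_{j-1}^2}.$$
The inequality is Cauchy–Schwarz, using $\sum_jw_{t,j}\le1$.

On $\mathcal G$, each eigenvalue $z$ of $S_j$ satisfies $0\le q_{j-1}-z\le q_j$. Hence $z/q_{j-1}^2+(1-z/q_{j-1})^2/q_j\le1/q_{j-1}$, and so
$$\frac{R_{j-1}S_jR_{j-1}^\top}{q_{j-1}^2}\preceq\frac{R_{j-1}R_{j-1}^\top}{q_{j-1}}-\frac{R_jR_j^\top}{q_j}.$$
The right side telescopes. Moreover, every factor $I-S_j/q_{j-1}$ has norm at most one, and each of the last $K$ has norm at most $1-\lambda/\Lambda$. Therefore, on $\mathcal G$,
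$$\sum aa^\top\preceq I/q_0,\qquad\|R_J\|_{\rm op}\le\exp(-m^{1/6}/2).\tag{A.8}$$

**Step 4: the reading order.** At any stage, each unfinished main trajectory has one *pending* example, whose covariate has been revealed and whose label has not. Read the pending example with the smallest deadline, breaking ties by index. This reveals its label and the next covariate of its trajectory.

Suppose that the chosen example has deadline $f$. Every unrevealed example occupies an interval inside $(f,\infty)$, so $S_j$ is already known for all $j\le f$. The weight of the chosen example involves only matrices $R_{j-1}$ with $j-1<f$. It is therefore known before the label is read.

To enforce the first bound in (A.8) on every outcome, replace a weight by zero if including it would violate that bound. This decision is also known in advance, and it changes nothing on $\mathcal G$.

Finally, read the first example of each reserve trajectory. Stack their covariates in a $2n\times n$ matrix $X_{\rm res}$, and choose $O\in\mathbb R^{2n\times n}$ with $O^\top O=I$ and $O^\top X_{\rm res}=0$. By (A.7),
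$$P:=I/\tau-\sum_{\rm main}aa^\top\succeq(\eta/\tau)I .$$
Give the $l$-th reserve example the weight $P^{1/2}O^\top e_l$. These weights add $P$ to $\sum aa^\top$ and nothing to $\sum au^\top$. Summing over main and reserve examples, we now have, on every outcome,
$$\sum aa^\top=I/\tau.\tag{A.9}$$

**Step 5: the estimator.** Let $R=I-\sum au^\top$, which equals $R_J$ on $\mathcal G$. Let $\tilde\Theta$ be the minimum-norm least squares estimate of $\Theta$ from the main trajectories. Return
$$\hat W=\Big(\sum ya^\top+\tilde\Theta R^\top\Big)(T\Psi)^{-1/2},\qquad V=\tau T\Psi .$$
Then $(\hat W-W_\star)V^{1/2}=Z+\Delta$, with
$$Z=\sqrt\tau\sum\xi a^\top,\qquad\Delta=\sqrt\tau\,(\tilde\Theta-\Theta)R^\top .$$

*Proof of (a).* For a vector of counts $\mathbf t=(t_i)$, let $\mathcal H(\mathbf t)$ be generated by the pilot, the offsets and all $\mathcal F^{(i)}_{t_i}$. By induction on $\sum_it_i$, the event that the reading passes through the counts $\mathbf t$ lies in $\mathcal H(\mathbf t)$. On that event, the next index and the next weight are $\mathcal H(\mathbf t)$-measurable. The trajectories are independent, so the law of $\xi^{(i)}_{t_i+1}$ given $\mathcal H(\mathbf t)$ equals its law given $\mathcal F^{(i)}_{t_i}$. In the reading order, the noise therefore keeps its conditional properties, and the weights are bounded and predictable.

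It follows that $\langle M,Z\rangle=\sqrt\tau\sum\langle\xi,Ma\rangle$ is the final value of a martingale. By (A.9),
$$\tau\sum(Ma)^\top\Sigma_\xi(Ma)=\operatorname{tr}(M^\top\Sigma_\xi M)$$
is deterministic. This gives the claims on the mean and variance, and the exponential supermartingale gives the sub-Gaussian bound. Under Gaussian noise, each factor
$$\exp\Big(\mathrm i\sqrt\tau\langle\xi,Ma\rangle+\frac\tau2(Ma)^\top\Sigma_\xi Ma\Big)$$
is bounded and has conditional mean one. Hence $\mathbb E[e^{\mathrm i\langle M,Z\rangle}\mid V]=e^{-\operatorname{tr}(M^\top\Sigma_\xi M)/2}$, as claimed.

*Proof of (b).* The bounds on $V$ follow from (A.5) and $(1-17\eta)(1-2\eta)^2\ge1-\varepsilon$. On $\mathcal G$, (A.7) gives $\sum_{\rm main}uu^\top\succeq\sum_jS_j\succeq\tau I$. With $\Xi=\sum_{\rm main}\xi u^\top$, we have $\tilde\Theta-\Theta=\Xi(\sum_{\rm main}uu^\top)^{-1}$, and so
$$\Delta\Delta^\top\preceq\tau^{-1}\|R\|_{\rm op}^2\,\Xi\Xi^\top .$$
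Given a pilot satisfying (A.5), orthogonality of martingale increments and (A.6) give $\mathbb E\,\Xi\Xi^\top\preceq m\bar Ln\,\Sigma_\xi$. Since $\tau\ge m/4$, (A.8) yields
$$\mathbb E[\mathbf 1_{\mathcal G}\Delta\Delta^\top]\preceq4\bar Ln\,e^{-m^{1/6}}\Sigma_\xi\preceq\eta\,\delta_m^2\Sigma_\xi.\tag{A.10}$$

*Proof of (c).* Condition on the pilot, the main trajectories, the offsets and $X_{\rm res}$. This fixes $V$, $\Delta$, $P$ and $\mathbf 1_{\mathcal G}$. The matrix $Z$ is then a constant plus a term distributed as $\Sigma_\xi^{1/2}Z_0(\tau P)^{1/2}$, where $Z_0$ is standard Gaussian and $\tau P\succeq\eta I$.

On $\mathcal G$, the columns of $\Delta$ lie in the range of $\Sigma_\xi$. Shifting this Gaussian by $\Delta$ therefore changes its law by at most $\eta^{-1/2}\|(\Sigma_\xi^\dagger)^{1/2}\Delta\|_F$ in total variation. By (A.10), this quantity times $\mathbf 1_{\mathcal G}$ has mean at most $\sqrt p\,\delta_m$. The complement of $\mathcal G$ adds at most $\delta_m$. ∎

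### A.5 Proofs of Theorem 5.2 and Corollary 5.3

We use a sequential form of the classical comparison of normal linear experiments [HT74]. Suppose that we hold $V\succ0$ and
$$F=W_\star V+\Sigma_\xi^{1/2}Z_0V^{1/2},$$
with $Z_0$ standard Gaussian. Given a query $z$ with $zz^\top\prec V$, draw $\omega\sim N(0,\Sigma_\xi)$ and set
$$y=FV^{-1}z+\sqrt{1-z^\top V^{-1}z}\;\omega,\qquad F'=F-yz^\top,\qquad V'=V-zz^\top .$$
Then $y\sim N(W_\star z,\Sigma_\xi)$ and $\operatorname{Cov}(Fv,y)=(v^\top z)\Sigma_\xi$. It follows that $F'$ is uncorrelated with $y$, and hence independent of it. Also $\mathbb EF'=W_\star V'$ and $\operatorname{Cov}(F'v,F'v')=(v^\top V'v')\Sigma_\xi$.

So, given $(z,y)$, the pair $(V',F')$ has the same form as $(V,F)$, and we can repeat. This reproduces a run of the design exactly for as long as $\sum_kz_kz_k^\top\prec V$.

For Theorem 5.2, start from $F=\hat WV$. Theorem 5.1(c) accounts for an error of $2\sqrt p\,\delta_m$, and the bound on $V$ in Theorem 5.1(b) fails with probability at most $\delta_m$.

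For Corollary 5.3(i), use accuracy $\varepsilon/4$, and choose $L$ in Example 4.3 so that $\mu^2\ge1-\varepsilon/4$. By Fact A.3, applied to the product of the marginals, the requested design has $\sum_kz_kz_k^\top\prec(1-\varepsilon/2)mT\Gamma_T$ except with probability $\delta_m$.

For (ii), let $V=\sum zz^\top$ and $F=\sum yz^\top$ over the independent examples. Given their covariates, $F$ has exactly the required form. By Fact A.3, except with probability $2\delta_m$, we have $V\succeq(1+\varepsilon/2)mT\Gamma_T$, while a run of the $m$ trajectories has $X^\top X\preceq(1+\varepsilon/4)mT\Gamma_T$. ∎

### A.6 Proof of Theorem 5.4

Take $\sigma_\xi=1$ and write $\delta=\delta_m$. Let $\Gamma_*$ and $\lambda_*$ be as in Fact A.4, and let $C'$ denote constants depending only on $(c_{\mathsf{sb}},\alpha,\mu)$. Apply Theorem 5.1 with accuracy $\varepsilon/4$. Parts (a) and (b) and Minkowski's inequality give, for every $\Gamma'\succeq0$,
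$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\hat W-W_\star\|_{\Gamma'}^2\big]\le\frac{(1+\delta)^2}{(1-\varepsilon/4)\mu^2}\,p\operatorname{tr}(\Gamma'\Gamma_*^{-1}).\tag{A.11}$$

Let $\bar W=\hat W$ if $\|\hat W-\hat W_{\rm OLS}\|^2_{X^\top X}\le p\delta^{-1/4}$, and let $\bar W=\hat W_{\rm OLS}$ otherwise. Let $\mathcal B$ be the event that $\mathcal G$ fails or that the second case occurs.

For any $M$, we have $\|M\|^2_{X^\top X}\le\operatorname{tr}(\Gamma_*^{-1}X^\top X)\|M\|_{\Gamma_*}^2$, and the trace has mean $n$. By (A.11) and Fact A.4, $\mathbb E[\mathbf 1_{\mathcal G}\|\hat W-\hat W_{\rm OLS}\|_{\Gamma_*}^2]\le C'pn$. Applying Markov's inequality to each factor gives $\mathbb P(\mathcal B)\le C'n\delta^{1/8}$.

Scale $\Gamma'$ so that $\operatorname{tr}(\Gamma'\Gamma_*^{-1})=1$. Then $\Gamma'\preceq\Gamma_*$, and
$$\|\bar W-W_\star\|_{\Gamma'}^2\le\mathbf 1_{\mathcal G}\|\hat W-W_\star\|_{\Gamma'}^2+2\cdot\mathbf 1_{\mathcal B}\|\hat W_{\rm OLS}-W_\star\|_{\Gamma_*}^2+2\cdot\mathbf 1_{\mathcal G^c}\frac{p\delta^{-1/4}}{\lambda_*}.$$
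By Fact A.4 and Hölder's inequality, the last two terms have means at most $C'pn(n\delta^{1/8})^{1/3}$ and $C'p\delta^{1/4}$. Since $n\le m$, both are below $\varepsilon p/8$ when $C$ is large. Together with (A.11), this proves the theorem. ∎

## B Analysis for lower bounds

*Proof of Proposition 6.1.* Let $x\sim N(0,I_n)$ and $\xi_1,\xi_2\sim N(0,1)$ be independent. Set
$$x_1=x,\qquad\beta=\mathbf 1\{\xi_1\langle e_1,x\rangle<0\},\qquad x_2=\beta x .$$
Then $\beta$ is a fair coin independent of $x$, and $G=(1+\beta)xx^\top/2$. This gives $\Gamma_T=\frac34I$ and $h=6$. Condition (4.1) follows from $\mathbb P\{\chi_1^2\le3r/2\}\le\sqrt r$.

Put $S=X^\top X=\sum_i(1+\beta^{(i)})x^{(i)}x^{(i)\top}$. The OLS error is integrable for $m\ge n+2$. The noise $\xi_2$ is independent of all covariates, while
$$\mathbb E[\xi_1\mid x,\beta]=\sqrt{2/\pi}\,(1-2\beta)\operatorname{sign}\langle e_1,x\rangle.$$
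With $(x,\beta)$ denoting the first trajectory, the bias is therefore
$$m\sqrt{2/\pi}\;\mathbb E\big[(1-2\beta)\operatorname{sign}\langle e_1,x\rangle\,\langle e_1,S^{-1}x\rangle\big].$$

The joint law of the pairs $(x^{(i)},\beta^{(i)})$ is invariant under a common rotation of the $x^{(i)}$. So we may replace $e_1$ by an independent uniform unit vector $\omega$. Averaging over $\omega$ gives
$$\mathbb E_\omega[\operatorname{sign}\langle\omega,x\rangle\,\omega]=c_n\frac x{\|x\|},\qquad c_n=\mathbb E|\omega_1|\ge\sqrt{\frac2{\pi n}}.$$

Let $S_-$ omit the first trajectory, and put $q=x^\top S_-^{-1}x$. By the Sherman–Morrison formula, $x^\top S^{-1}x=q/(1+(1+\beta)q)$. Averaging over $\beta$ shows that the bias is at least
$$\frac m{\pi\sqrt n}\;\mathbb E\left[\frac{q^2}{\|x\|(1+q)(1+2q)}\right].$$

The integrand is nonnegative and increasing in $q$. Cauchy–Schwarz gives $q\ge\|x\|^4/(x^\top S_-x)$. By Markov's inequality, $x^\top S_-x\le3m\|x\|^2$ with probability at least $1/2$ given $x$. Also $n/4\le\|x\|^2\le4n$ with probability bounded below by a universal constant. On both events, $q\ge n/(12m)$ and $\|x\|\le2\sqrt n$. The bias is thus at least a universal multiple of $(m/n)(n/m)^2=n/m$. ∎
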